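\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\df}{\operatorname{def}}

\title{Zero-Suppression Can Save Exponential Size\\
in Length-Bounded Branching Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A zero-suppressed branching program rejects whenever its computation path
misses a variable of value 1.
For read-once programs, this rule is known to change the size by a factor
of $O(N)$ at most, where $N$ is the number of variables.
We show that a second reading changes the situation.
For every $\varepsilon>0$ we give an explicit function with a read-twice
zero-suppressed program of size $N^{1+\varepsilon}$, for which every ordinary
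deterministic program of length at most $c_\varepsilon N\log N/\log\log N$
has size at least $2^{N^{1-\varepsilon}}$.
The same lower bound holds for zero-suppressed programs of that length
computing the negation.
For each constant $k$, a function of the same family has read-twice
zero-suppressed size $O(N)$ and needs ordinary size $2^{\Omega(N)}$ at
length $kN$.
We also prove nearly quadratic size gaps for unrestricted programs and,
in both directions, for read-once programs.
\end{abstract}

\section{Introduction}

Minato's zero-suppressed binary decision diagrams (ZDDs)~\cite{Mina93} are
a standard representation of families of sets.
They differ from ordinary decision diagrams in one rule: an input is
rejected if some variable of value 1 is never tested.
Morizumi~\cite{Mori16} proposed to study this rule as a mode of computation,
alongside randomized and quantum computation.
He proved that it does not change the power of polynomial-size branching
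programs which are read-once, or which have constant width at least 5.
He also pointed to a possible source of extra power.
The output depends on the set of variables tested along the path, and a small
ordinary program cannot store this set.

In this paper, we prove that this extra power is real when time is limited.
A program with unlimited time can recompute its path instead of storing it.
We therefore measure both the size of a program and its length, that is,
its running time.
All programs considered here are deterministic.
We obtain three results.

The first and main result is an exponential gap (Theorem~\ref{thrm:main}).
There is a constant $C$ with the following property.
For all $k\ge2$ and $N\ge k^{Ck}$, some explicit function of $N$ variables has
a read-twice zero-suppressed program of size at most $k^{Ck}N$, while every
ordinary program of length at most $kN$ for it has size at least
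$2^{N/k^{Ck}}$.
The ordinary program may choose its queries adaptively and may read any
variable many times.
For constant $k$ the gap is $O(N)$ against $2^{\Omega(N)}$, and the gap
remains exponential up to $k=\Theta(\log N/\log\log N)$.
The lower bound also holds for zero-suppressed programs of length $kN$
computing the negation.
Thus the read-once equivalence of~\cite{Mori16} fails for read-twice programs,
and zero-suppressed programs of polynomial size and linear length are not
closed under complement.

The closest earlier lower bounds are those of Ajtai~\cite{Ajt05} for Boolean
programs of linear length, and of Beame, Saks, Sun and Vee~\cite{BSSV03} for
length up to order $N\sqrt{\log N/\log\log N}$.
Their hard Boolean functions are quadratic forms.
Separations related to complementation were proved by Thathachar~\cite{Tha98}
in the more restrictive syntactic read-$k$ model.
Our proof follows the framework of decision forests and embedded
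rectangles~\cite{BRS93,BJS01,Ajt05,BSSV03}.
In particular, the use of two random subforests of different densities is due
to Ajtai.
The rectangle lemma which we prove (Lemma~\ref{lem:rect}) differs from those
of~\cite{Ajt05,BSSV03} in two ways.
It lets us prescribe how the free variables of the rectangle are grouped, which
we need in order to handle a function that is easy with zero-suppression.
It also applies up to length of order $N\log N/\log\log N$.

The second result concerns programs of unrestricted length
(Theorem~\ref{thrm:gene}).
An indirect addressing function has a zero-suppressed program of size
$O(N\log N)$, whereas Ne\v{c}iporuk's method~\cite{Nec66} gives the lower
bound $\Omega(N^2/\log^2N)$ for ordinary programs.

The third result concerns read-once programs (Theorem~\ref{thrm:ro}).
The two conversions of~\cite{Mori16} turn size $s$ into size $s+2Ns$.
We show that, in each direction, size $O(N)$ may have to become
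$\Omega(N^2/\log^2N)$.
Size gaps of this kind were studied by Bollig and Wegener~\cite{BW00} for
ordered diagrams, and by Shih et al.~\cite{SVBA19} for the smoothing of
circuits with a fixed variable tree.
Our bound allows a different variable order on every path.

\section{Preliminaries} \label{sec:pre}

A {\em branching program} is a directed acyclic graph with a start node.
Each sink carries a label 0 or 1.
Every other node tests a Boolean variable and has one outgoing edge for each
of its two values.
An input thus selects a {\em computation path}.
An {\em ordinary} program accepts if this path ends in a 1-sink.
A {\em zero-suppressed} program accepts if the path ends in a 1-sink and tests
every variable of value 1.
To {\em touch} a variable means to test it at a node whose two edges have the
same endpoint.

The {\em size} of a program is its number of nodes.
Its {\em length} is the largest number of tests on a computation path.
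It is {\em read-once} ({\em read-twice}) if no directed path tests a variable
more than once (twice).
A read-twice program on $N$ variables has length at most $2N$.

Logarithms have base 2.
We write $H$ for entropy, $H_2$ for the binary entropy function, $I$ for mutual
information, and $\mathrm{KL}$ for relative entropy.
We use the standard inequality
\begin{equation} \label{eq:kl}
I(x;Z\mid\Pi)\le
\E\,\mathrm{KL}\bigl(\mathrm{law}(Z\mid x,\Pi)\,\big\|\,\rho_\Pi\bigr),
\end{equation}
valid for any distributions $\rho_\Pi$ which depend only on $\Pi$.

We also use the following expanders~\cite{GG81},
\cite[Theorem~8.2]{HLW06}.
For every square $h$, there is an explicit 8-regular multigraph on $h$ vertices
whose nontrivial eigenvalues have absolute value at most $5\sqrt2$.
Since $(5\sqrt2/8)^6<1/2$, the $6t$-th power of this graph has degree $8^{6t}$,
and its normalized nontrivial eigenvalues have absolute value at most $2^{-t}$.
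By the expander mixing lemma, that power has an edge between any two vertex
sets of size greater than $2^{-t}h$.

\section{Decision Forests}

This section contains the main part of the exponential lower bound.
We first pass from programs to decision forests.
We then find a rectangle inside any large set accepted by a shallow forest.

\subsection{Definitions} \label{subsec:def}

A {\em decision forest} is a list of ordinary decision trees.
It accepts an input if all of its trees do.
The next lemma is standard~\cite{BRS93,BJS01}.

\begin{lemma} \label{lem:forest}
Suppose that an ordinary program of size $\sigma$ and length at most $rd$
accepts the set $Z$.
Then some forest of $r$ trees of depth at most $d$ accepts a set $X\subseteq Z$
with $|X|\ge|Z|/\sigma^r$.
\end{lemma}

\begin{proof}
Let a computation stay at its sink once it has arrived there.
For $x\in Z$, record the nodes $v_0,\ldots,v_r$ reached after
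$0,d,\ldots,rd$ steps, and fix the most frequent record.
The $t$-th tree runs the program for $d$ steps from $v_{t-1}$, and accepts if
it arrives at $v_t$.
\end{proof}

Let $k$ be a sufficiently large power of 2, and put
\[
g=k^{20k},\qquad L=240\log g .
\]
Let $h\ge g^3$ be a power of 2, and let $b$ be a multiple of $2^L$.
We consider $n=hb$ variables, divided into $h$ {\em blocks} of size $b$.
Each variable has a {\em label} in $\F_2^L$, and within a block all labels occur
equally often.
The {\em syndrome} $y_i(x)\in\F_2^L$ is the sum of the labels of those variables
of block $i$ which have value 1.

We need some bookkeeping for partial information about a random input $x$.
A {\em view} is a random variable $\Pi$ which determines a set of
{\em free} variables and the values of $x$ on all other variables.
Its {\em deficiency} is
\[
\df(\Pi)=\E[\text{number of free variables}]-H(x\mid\Pi).
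\]
We refine views by two operations.
\begin{itemize}
\item To {\em append} a random variable $Z$ is to replace $\Pi$ by $(\Pi,Z)$,
keeping the free set. This increases the deficiency by $I(x;Z\mid\Pi)$.
\item To {\em query} is to choose at most one free variable as a function of
$\Pi$, reveal its value, and remove it from the free set.
This does not increase the deficiency.
Indeed, if a variable is chosen with probability $\theta$, then the first term
drops by $\theta$ and the entropy drops by at most $\theta$.
\end{itemize}

\subsection{Rectangles}

\begin{lemma} \label{lem:rect}
In the setting of Section~\ref{subsec:def}, suppose that a forest of $g$ trees
of depth at most $kn/g$ accepts a set $X$ with $|X|\ge2^{n-h/g^3}$.
Then there are disjoint sets of blocks $J_1,J_2$, each of size at least
$h/(2g^2)$, and sets $S_i\subseteq\F_2^L$ with $|S_i|\ge2^{0.8L}$ for
$i\in J_1\cup J_2$, with the following property.
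For all $i\in J_1$, $i'\in J_2$, $v\in S_i$ and $v'\in S_{i'}$, some $x\in X$
has $y_i(x)=v$ and $y_{i'}(x)=v'$.
\end{lemma}

The idea is as follows.
We color a few trees blue and still fewer red.
We look for a set $A$ of variables read only by red trees and a set $B$ read
only by blue trees.
Since the trees are adaptive, naming these sets may reveal the values of their
variables.
For $B$ little is revealed, because red trees are much rarer than blue ones.
For $A$, we run the blue trees on several resampled copies of the input and
discard every variable which they read.
After enough copies, one more copy discards almost nothing.
The true input is distributed like one more copy, so avoiding its blue queries
reveals almost nothing.
A similar pigeonhole argument on the number of samples is used in correlation
rounding~\cite{RT12}.

\begin{proof}
Put
\[
q=k^{-4},\qquad u=0.9L,\qquad m=h/g^2,\qquad \tau=h/g^3 .
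\]
Note that $q^{5k}=1/g$, $u=O(k\log k)$ and $mu\le n/g$.
The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in all other data.

For a nonempty set $U$ of variables, let $\nu_U$ be the following distribution
on $u$-tuples.
Choose a block with probability proportional to its number of elements of $U$,
and then choose $u$ independent uniform elements of $U$ in this block.
Each entry of the tuple is uniform on $U$.
Let $U\subseteq U'$, and let $a_i$ and $a'_i$ count their elements in block $i$.
Jensen's inequality gives
\begin{equation} \label{eq:nu}
\mathrm{KL}(\nu_U\|\nu_{U'})
=\log\frac{|U'|}{|U|}+(u-1)\sum_{i:a_i>0}\frac{a_i}{|U|}\log\frac{a_i'}{a_i}
\le u\log\frac{|U'|}{|U|}.
\end{equation}

Let $x$ be uniform on $X$.
Independently of $x$ and of each other, color the trees red with probability
$q^2$, blue with probability $q-q^2$, and yellow otherwise.
Let $c_j(x)$ be the number of trees which read variable $j$ on $x$.
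Then $\sum_jc_j(x)\le kn$.
We start from the view consisting of the coloring, with all variables free.
Its deficiency is at most $\tau$.

\medskip\noindent{\em Step 1: the blue tuples.}
Run the yellow trees on $x$, querying the variables which they read.
Let $V$ be the remaining free set.
If $|V|\ge n/g$, draw $m$ independent {\em blue tuples} from $\nu_V$; otherwise
draw none.
Let $B_0$ be the set of their entries.
Append the tuples, and call the resulting view $\Pi_1$.
Given the previous view, the tuples are independent of $x$.
Hence $\df(\Pi_1)\le\tau$.

Let $W$ consist of the variables of $B_0$ read by a red tree on $x$, and put
$B=B_0\setminus W$.
Consider a fixed position of a fixed blue tuple, and let $j$ be its entry.
The expected number of variables in $V$ read by more than $5k$ trees is at most
$q^{5k+1}n=qn/g$.
So the probability that the tuples are drawn and $c_j(x)>5k$ is at most $q$.
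Given $x$, the set of yellow trees and the tuples, each other tree is red with
probability $q$.
Therefore
\begin{equation} \label{eq:W}
\Pr[\text{the blue tuples are drawn and }j\in W]\le q+5kq\le6kq .
\end{equation}
Append $W$, query its variables, and call the resulting view $\Pi_2$.
Given $\Pi_1$, the set $W$ is described by $mu$ indicators, each satisfying
(\ref{eq:W}). Thus
\[
\df(\Pi_2)\le\tau+mu\,H_2(6kq).
\]

\medskip\noindent{\em Step 2: the copies.}
Let $\Gamma$ be the auxiliary view which consists of $\Pi_2$ and all values of
$x$ outside $B$.
The same information can be obtained from $\Pi_1$ by queries alone: run the red
trees, and then query every free variable outside $B_0$.
Hence
\begin{equation} \label{eq:gamma}
\E|B|-H(x\mid\Gamma)=\df(\Gamma)\le\tau .
\end{equation}

Given $\Gamma$, draw copies $x^1,\ldots,x^{k^2}$ from the conditional law of
$x$, independently of each other and of $x$.
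They agree with $x$ outside $B$.
For $0\le a\le k^2$, let $U_a$ be the set of variables in $V\setminus B_0$ which
no blue tree reads on any of $x^1,\ldots,x^a$.
Put $\phi(U)=\log\max\{|U|,n/g\}$.
The sequence $\phi(U_a)$ is nonincreasing and stays in an interval of length
$\log g$.
So there is a fixed integer $0\le s<k^2$ with
$\E[\phi(U_s)-\phi(U_{s+1})]\le(\log g)/k^2$.

Let $U$ be the set of variables in $U_s$ which no blue tree reads on $x$.
Given $\Gamma,x^1,\ldots,x^s$, the inputs $x$ and $x^{s+1}$ have the same law.
Thus
\begin{equation} \label{eq:phi}
\E[\phi(U_s)-\phi(U)]\le(\log g)/k^2 .
\end{equation}

Append the restrictions $x^1_B,\ldots,x^s_B$ to $\Pi_2$.
Their joint entropy is at most $s\,\E|B|$ given $\Pi_2$, and it equals
$sH(x\mid\Gamma)$ given $\Pi_2$ and $x$.
By (\ref{eq:gamma}), the deficiency increases by at most $s\tau$.
Now run the blue trees on $x^1,\ldots,x^s$.
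The values of these copies on $B$ are known, and their other values are
obtained by querying $x$.
The resulting view $\Pi_3$ has free set $B\cup U_s$, and
\[
\df(\Pi_3)\le k^2\tau+mu\,H_2(6kq).
\]

\medskip\noindent{\em Step 3: many variables survive.}
We show that $|U|\ge n/g$ with probability $1-o(1)$.
Give variable $j$ the weight $w_j=q^{-2c_j(x)}$ if $c_j(x)\le2k$ and every tree
reading $j$ on $x$ is red.
Otherwise put $w_j=0$.
Every weight is at most $q^{-4k}$.

Fix $x$.
At least $n/2$ variables have $c_j(x)\le2k$, and each of them has expected
weight 1.
Such a variable shares a tree with at most $2k\cdot kn/g$ variables, and the
weights of variables which share no tree are independent.
So the variance of $\sum_jw_j$ is at most
\[
n\cdot(2k^2n/g)\cdot q^{-4k}=2k^2q^kn^2=o(n^2).
\]
By Chebyshev's inequality, $\sum_jw_j\ge n/3$ with probability $1-o(1)$.

A variable of positive weight belongs to $U$ unless it lies in $B_0$ or a blue
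tree reads it on one of $x^1,\ldots,x^s$.
The weight of $B_0$ is at most $mu\,q^{-4k}\le q^kn=o(n)$.

Consider one copy $x^a$.
The red and yellow trees do not read $B$ on $x$, so they follow the same paths
on $x^a$ as on $x$.
Suppose that $w_j>0$ and that a blue tree reads $j$ on $x^a$.
Then, on $x^a$, the variable $j$ is read by no yellow tree, by some number
$e\le2k$ of red trees, and by some number $d\ge1$ of blue trees.
Moreover, $w_j=q^{-2e}$.

The coloring is part of $\Gamma$, and $(x^a,\Gamma)$ has the same law as
$(x,\Gamma)$.
Hence $x^a$ is independent of the coloring.
Fixing $x^a$ and averaging over the coloring, we find that the expected weight
lost at $j$ through this copy is at most
\[
\sum_{\substack{d\ge1,\ 0\le e\le2k\\ d+e=c_j(x^a)}}
\binom{d+e}{d}q^d\,q^{2e}\,q^{-2e}
\le\sum_{d\ge1}\bigl((2k+1)q\bigr)^d\le6kq .
\]
The expected loss over all variables and copies is at most $6k^3qn=6n/k$.
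By Markov's inequality, $U$ has weight at least $n/4$ with probability $1-o(1)$.
In that case $|U|\ge q^{4k}n/4\ge n/g$.

\medskip\noindent{\em Step 4: the red tuples.}
If $|U|\ge n/g$, draw $m$ independent {\em red tuples} from $\nu_U$; otherwise
draw none.
Let $A$ be the set of their entries, and append this list to $\Pi_3$.
We apply (\ref{eq:kl}) with the distribution which gives the empty list with
probability $1/2$, and otherwise gives $m$ independent samples from
$\nu_{U_s}$.
(If $U_s$ is empty, it always gives the empty list.)
By (\ref{eq:nu}) and (\ref{eq:phi}), the deficiency increases by at most
$1+mu(\log g)/k^2$.
Finally, query all free variables outside $A\cup B$.
The resulting view $\Pi$ satisfies
\begin{equation} \label{eq:final}
\df(\Pi)\le k^2\tau+mu\,H_2(6kq)+1+mu\,\frac{\log g}{k^2}=o(mu).
\end{equation}

Call a tuple {\em clean} if no other tuple lies in its block, none of its
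entries is in $W$, and the labels of its $u$ entries are linearly independent.
We bound the probability that a given tuple is drawn and is not clean.
Each tuple is drawn from a set of at least $n/g$ variables, so it falls in any
given block with probability at most $g/h$.
Hence the first condition fails with probability at most $2mg/h=2/g$.
The second concerns only blue tuples, and fails with probability at most $6kqu$
by (\ref{eq:W}).

For the third condition, consider the set from which the tuple is drawn.
The blocks containing fewer than $b/g^2$ elements of this set have total
probability at most $1/g$.
In any other block, an entry has a given label with probability at most
$g^22^{-L}$.
There the labels are dependent with probability at most
$g^22^{u-L}=g^{-22}$.
All these bounds are $o(1)$.

\medskip\noindent{\em Step 5: the rectangle.}
For each value $\pi$ of $\Pi$, the quantity $|A\cup B|-H(x\mid\Pi=\pi)$ is
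nonnegative, and its mean is $\df(\Pi)$.
By Step~3, Step~4 and Markov's inequality, we can fix $\pi$ so that both lists
are drawn, at most $m/4$ tuples are not clean, and
\[
|A\cup B|-H(x\mid\Pi=\pi)\le mu/36 .
\]
Clean tuples are pairwise disjoint sets of $u$ free variables.
By subadditivity of entropy, the restriction of $x$ has conditional entropy less
than $8u/9=0.8L$ on at most $m/4$ of them.
Let $J_1$ and $J_2$ be the blocks of the other clean red and blue tuples,
respectively.
They are disjoint, and each has size at least $m/2$.

Let $X_\pi\subseteq X$ be the support of $x$ given $\Pi=\pi$, and put
$S_i=\{y_i(x):x\in X_\pi\}$.
For $i\in J_1\cup J_2$, the free variables of block $i$ are exactly the entries
of its tuple, and $y_i$ is an injective function of their values.
Hence $|S_i|\ge2^{0.8L}$.

Let $i\in J_1$ and $i'\in J_2$, and take $x',x''\in X_\pi$ with $y_i(x')=v$ and
$y_{i'}(x'')=v'$.
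These inputs agree outside $A\cup B$, and $A\cap B=\emptyset$.
Let $x^*$ equal $x''$ on $B$ and $x'$ elsewhere.
The red and yellow trees do not read $B$ on $x'$, so they accept $x^*$.
The blue trees do not read $A$ on $x''$, so they also accept $x^*$.
Thus $x^*\in X$, $y_i(x^*)=v$ and $y_{i'}(x^*)=v'$.
\end{proof}

\section{Zero-Suppressed Branching Programs}

We now prove the three gaps, starting with the exponential one.

\subsection{Read-twice zero-suppressed branching programs}

Let $k$, $g$ and $L$ be as in Section~\ref{subsec:def}, and let $h\ge g^3$ be
a power of 4. Put
\[
\Delta=g^{54},\qquad p=g^{60},\qquad b=\Delta2^L=g^{294},\qquad n=hb .
\]
Since $p^4=2^L$, we identify $\F_2^L$ with $\F_p^4$ as an additive group.
We write $\langle v,v'\rangle=\sum_{a=1}^4v_av'_a\in\F_p$.
Let $G$ be the expander of Section~\ref{sec:pre} on the $h$ blocks, with
$t=3\log g$.
It is $\Delta$-regular, and any two sets of more than $h/g^3$ blocks are joined
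by an edge.
Let $i[d]$ denote the $d$-th neighbor of $i$.

We use $2n$ variables $x_{i,d,v}$ and $z_{i,d,v}$, where $1\le i\le h$,
$1\le d\le\Delta$ and $v\in\F_p^4$.
The variable $x_{i,d,v}$ belongs to block $i$ and has label $v$.
Define $F(x,z)=0$ if there is a triple $(i,d,v)$ with
\[
z_{i,d,v}=1,\qquad y_i(x)=v,\qquad \langle v,y_{i[d]}(x)\rangle=0,
\]
and $F(x,z)=1$ otherwise.
Call $x$ {\em good} if $F(x,1\cdots1)=1$, that is, if no two adjacent blocks
have orthogonal syndromes.

\begin{lemma} \label{lem:upper}
$F$ has a read-twice zero-suppressed program of size at most $3\cdot2^Ln+1$.
\end{lemma}

\begin{proof}
Process the blocks in order.
For block $i$, read its $x$-variables while keeping their partial syndrome.
Then, knowing $y_i$, touch
\begin{itemize}
\item every $z_{i,d,v}$ with $v\ne y_i$, and
\item every $z_{i',d,v}$ with $i'[d]=i$ and $\langle v,y_i\rangle\ne0$.
\end{itemize}
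Forget $y_i$ and go to the next block.
After the last block, go to the 1-sink.
Each block needs at most $3b\cdot2^L$ nodes.
On any path, an $x$-variable occurs once and a $z$-variable at most twice.
The variable $z_{i,d,v}$ is missed exactly when $y_i=v$ and
$\langle v,y_{i[d]}\rangle=0$.
So the program computes $F$.
\end{proof}

\begin{lemma} \label{lem:lower}
Suppose that an ordinary program on the $x$-variables has length at most $kn$,
accepts only good inputs, and accepts at least a $2^{-h/g^5}$ fraction of the
good inputs.
Then its size exceeds $2^{h/g^5}$.
\end{lemma}

\begin{proof}
For uniform $x$, the syndromes are independent and uniform.
Expose them in order, and require each $y_i$ to be orthogonal neither to itself
nor to the syndrome of an earlier neighbor.
In characteristic 2, the self-orthogonal vectors form a hyperplane, which
contains 0.
So each step excludes at most $\Delta+1$ hyperplanes.
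The density of good inputs is therefore at least
\[
\bigl(1-(\Delta+1)/p\bigr)^h\ge2^{-4h/g^6}.
\]

Suppose that the size is at most $2^{h/g^5}$.
Lemma~\ref{lem:forest} gives a forest of $g$ trees of depth at most $kn/g$ which
accepts a set $X$ of good inputs, where
\[
n-\log|X|\le4h/g^6+h/g^5+h/g^4\le h/g^3 .
\]
Apply Lemma~\ref{lem:rect}.
Since $h/(2g^2)>h/g^3$, some $i\in J_1$ and $i'\in J_2$ are adjacent in $G$.

Put $M=|S_i||S_{i'}|\ge2^{1.6L}>p^6$.
Let $\psi$ be a nontrivial additive character of $\F_p$.
The matrix $(\psi(\langle v,v'\rangle))_{v,v'}$ has orthogonal rows of norm
$p^2$, so its sum over $S_i\times S_{i'}$ has absolute value at most
$p^2\sqrt M$.
Averaging over all characters, we see that $S_i\times S_{i'}$ contains at least
$M/p-p^2\sqrt M>0$ orthogonal pairs.
By Lemma~\ref{lem:rect}, some input in $X$ realizes such a pair.
This input is not good, a contradiction.
\end{proof}

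\begin{theorem} \label{thrm:main}
There is a constant $C$ such that, for all integers $k\ge2$ and $N\ge k^{Ck}$,
there is a Boolean function $f_{N,k}$ of $N$ variables with the following
properties.
\begin{enumerate}
\item It has a read-twice zero-suppressed program of size at most $k^{Ck}N$.
\item Every ordinary program of length at most $kN$ for $f_{N,k}$ has size at
least $2^{N/k^{Ck}}$.
\item Every zero-suppressed program of length at most $kN$ for $\neg f_{N,k}$
has size at least $2^{N/k^{Ck}}$.
\end{enumerate}
Given $k$ and an input, $f_{N,k}$ can be evaluated in time polynomial in $N$.
\end{theorem}

\begin{proof}
Let $k'$ be the least power of 2 which is at least $9k$ and is large enough for
Lemma~\ref{lem:rect}.
We use the construction above with $k'$ in place of $k$.
Then $g=k^{O(k)}$, and we choose $C$ so that $k^{Ck}\ge g^{700}$ for all
$k\ge2$.
Let $h$ be the largest power of 4 with $2hb\le N$.
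Then $n>N/8$, and hence
\[
kN+1\le k'n,\qquad h/g^5\ge N/g^{300}\ge\sqrt N\ge\log(N+1).
\]
Let $f_{N,k}$ be $F$ with $N-2n$ dummy variables added.
It can be evaluated in polynomial time directly from the definition.

Property~1 follows from Lemma~\ref{lem:upper} by touching each dummy variable
once.
For property~2, fix the $z$-variables to 1 and the dummy variables to 0, and
apply Lemma~\ref{lem:lower}.

For property~3, let $P$ be such a program, of size $\sigma$.
We form $N+1$ ordinary programs.
The first is $P$ with the labels of its sinks exchanged.
For each variable $\xi$, we form another one by turning the nodes which test
$\xi$ into 0-sinks, and replacing each original sink by a test which accepts
iff $\xi=1$.
It accepts exactly when $\xi=1$ and $P$ misses $\xi$.

These programs have size at most $\sigma+2$ and length at most $kN+1$.
The union of their accepted sets is the set rejected by $P$, which is
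$f_{N,k}^{-1}(1)$.
After the same restriction as before, each accepts only good inputs, and one
accepts at least a $1/(N+1)$ fraction of them.
Lemma~\ref{lem:lower} gives $\sigma+2>2^{N/g^{300}}$, so
$\sigma\ge2^{N/k^{Ck}}$.
\end{proof}

\begin{corollary} \label{cor:main}
For every $0<\varepsilon<1$, there are $c_\varepsilon>0$ and polynomial-time
computable functions $f_N$ such that the following holds for large $N$.
The function $f_N$ has a read-twice zero-suppressed program of size at most
$N^{1+\varepsilon}$.
At length at most $c_\varepsilon N\log N/\log\log N$, ordinary programs for
$f_N$ and zero-suppressed programs for $\neg f_N$ need size at least
$2^{N^{1-\varepsilon}}$.
\end{corollary}

\begin{proof}
Take $k=\lfloor(\varepsilon/C)\log N/\log\log N\rfloor$, so that
$k^{Ck}\le N^\varepsilon$.
\end{proof}

Some restriction on the length is necessary here.
An ordinary program can compute $F$ by recomputing the two syndromes for every
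edge of $G$.
Its length and size are then $k^{O(k)}N$.

\subsection{Unrestricted zero-suppressed branching programs}

Without any restriction on the length, zero-suppression can still save a factor
of $\Omega(N/\log^3N)$ in size.
We use Ne\v{c}iporuk's bound~\cite{Nec66,Weg00}.
Let $V_1,\ldots,V_M$ be disjoint sets of variables, and suppose that fixing the
variables outside $V_i$ yields $s_i\ge4$ different subfunctions of $f$.
Then every ordinary program for $f$ has size
$\Omega(\sum_i\log s_i/\log\log s_i)$.
Indirect addressing is a classical application of this bound, so the point of
the next theorem is its upper bound.

\begin{theorem} \label{thrm:gene}
For infinitely many $N$, an explicit function of $N$ variables has a
zero-suppressed program of size $O(N\log N)$, while every ordinary program for
it has size $\Omega(N^2/\log^2N)$.
\end{theorem}

\begin{proof}
Let $\ell$ be a power of 2, and put $M=2^\ell/\ell$.
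The input consists of a table $(z_v)_{v\in\{0,1\}^\ell}$, pointers
$v_1,\ldots,v_M\in\{0,1\}^\ell$, and an address $a\in\{1,\ldots,M\}$.
Thus $N=\Theta(2^\ell)$.
The function is $\neg z_{v_a}$.
It has $2^{2^\ell}$ subfunctions on each pointer, which gives the lower bound
$\Omega(M2^\ell/\ell)$.

The zero-suppressed program has $\ell$ rounds.
Round $t$ reads $a$ and then the $t$-th bit $\beta$ of $v_a$, using $O(M)$
nodes.
It then forgets $a$ and touches all $z_v$ for which the $t$-th bit of $v$
differs from $\beta$.
At the end, the program touches all pointer variables and goes to the 1-sink.
It has size $O(\ell2^\ell)$, and the only variable it misses is $z_{v_a}$.
\end{proof}

\subsection{Read-once zero-suppressed branching programs}

Finally, we show that the factor $N$ in both conversions of~\cite{Mori16} is
necessary, up to a factor $O(\log^2N)$.

\begin{theorem} \label{thrm:ro}
For infinitely many $N$, there are explicit functions $f$ and $f'$ of $N$
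variables with the following properties.
\begin{enumerate}
\item $f$ has a read-once zero-suppressed program of size $O(N)$, and its
ordinary read-once programs have size $\Omega(N^2/\log^2N)$.
\item $f'$ has an ordinary read-once program of size $O(N)$, and its read-once
zero-suppressed programs have size $\Omega(N^2/\log^2N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell$ be large, and put $M=\ell+4\ell(\ell+1)$.
Consider the graph with levels $0,\ldots,M$ whose vertices at level $i$ are the
binary strings of length $\min\{i,\ell\}$.
An edge goes to the next level by appending a bit and keeping at most the last
$\ell$ bits.
A {\em route} is the edge set of a path from level 0 to level $M$.
An edge is {\em wide} if it starts at level $\ell$ or later.
In a uniform route, each wide edge is uniform in its layer, and wide edges
spaced $\ell+1$ layers apart are mutually independent.
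We take one variable for each edge, so $N=\Theta(\ell^22^\ell)$.

Consider the following read-once program of size $O(N)$.
Starting at level 0, it tests both edges leaving the current vertex.
If exactly one has value 1, it follows that edge; otherwise it goes to the
0-sink.
At level $M$ it goes to the 1-sink.
Let $f$ be its zero-suppressed function.
Thus $f=1$ iff the variables of value 1 form a route.
Let $f'$ be the function computed, in the ordinary sense, by the same program
with the two input values exchanged.

Let $P$ be an ordinary read-once program for $f$, or a read-once
zero-suppressed program for $f'$.
Call a variable {\em marked} if it has value 1 in the first case, and value 0
in the second.
The marked variables of any accepted input contain a route.
For a route $R$, let $x^R$ be the accepted input whose marked set is $R$.
Its computation tests every variable outside $R$.
In the first case, flipping such a variable changes $f$; in the second case,
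such a variable has value 1.

For a node $\alpha$ of $P$, let $T$ be the set of variables tested before
$\alpha$ on some path from the start node.
No variable of $T$ is tested at or after $\alpha$.
Call $\alpha$ {\em balanced} if $N/3\le|T|\le2N/3$.
Since $M=o(N)$, every node visited by $x^R$ after between $N/3$ and $N/2$ tests
is balanced.
It suffices to show that each balanced node is visited by $x^R$ for at most a
$2^{1-\ell}$ fraction of the routes $R$.
The size of $P$ is then $\Omega(N2^\ell)=\Omega(N^2/\log^2N)$.

Suppose that $x^R$ and $x^{R'}$ visit $\alpha$.
The input equal to $x^R$ on $T$ and to $x^{R'}$ elsewhere follows the first
computation up to $\alpha$ and the second from there on.
It reaches a 1-sink and all its unmarked variables are tested, so it is accepted
in both cases.
Hence $(R\cap T)\cup(R'\setminus T)$ contains a route, and by symmetry so does
$(R'\cap T)\cup(R\setminus T)$.
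The sizes of these sets add up to $2M$, so both are routes.

Assume first that some such $R$ has two consecutive wide edges, exactly one of
which is in $T$.
Let $w$ be their common vertex.
The route $(R\cap T)\cup(R'\setminus T)$ passes through $w$, and one of its
edges at $w$ comes from $R'$.
So every $R'$ for which $x^{R'}$ visits $\alpha$ passes through $w$.
These routes form at most a $2^{-\ell}$ fraction.

Otherwise, each such route has all its wide edges in $T$, or all of them
outside $T$.
Each of the two sides contains at most $3/4$ of the wide edges.
Fix a side, and split the wide layers into residue classes modulo $\ell+1$.
In some class, which has $4\ell$ layers, this side has average density at most
$3/4$.
By independence and the inequality of arithmetic and geometric means, a uniform
route stays on this side with probability at most $(3/4)^{4\ell}\le2^{-\ell}$.
Adding the bounds for the two sides completes the proof.
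\end{proof}

\section{Conclusions and Open Problems}

Zero-suppression gives a program a memory which it can write but not read, and
which is checked once at the end.
For read-once programs, the largest saving from this memory is a factor $N$, up
to logarithmic factors.
For read-twice programs the saving can be exponential, even if the ordinary
program is allowed $c\log N/\log\log N$ times as many steps, for a small
constant $c>0$.

We leave three questions open.
\begin{itemize}
\item Can a zero-suppressed program of linear length and polynomial size
require length $N^{1+\Omega(1)}$ from every ordinary program of
quasi-polynomial size?
An explicit example would settle a long-standing problem on time-space
tradeoffs; see~\cite{YZ23}.
\item Does the gap of Corollary~\ref{cor:main} hold against randomized programs
with constant error?
Our proof covers deterministic programs only.
\item Can the zero-suppressed program in Corollary~\ref{cor:main} have linear
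size?
Our construction has linear size only for constant $k$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ajt05}
M.~Ajtai.
A non-linear time lower bound for Boolean branching programs.
{\em Theory of Computing}, 1:149--176, 2005.

\bibitem{BJS01}
P.~Beame, T.~S. Jayram, and M.~Saks.
Time-space tradeoffs for branching programs.
{\em J. Comput. Syst. Sci.}, 63(4):542--572, 2001.

\bibitem{BSSV03}
P.~Beame, M.~Saks, X.~Sun, and E.~Vee.
Time-space trade-off lower bounds for randomized computation of decision
problems.
{\em J. ACM}, 50(2):154--195, 2003.

\bibitem{BW00}
B.~Bollig and I.~Wegener.
Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD
problems.
{\em J. Comput. Syst. Sci.}, 61(3):558--579, 2000.

\bibitem{BRS93}
A.~Borodin, A.~Razborov, and R.~Smolensky.
On lower bounds for read-$k$-times branching programs.
{\em Computational Complexity}, 3:1--18, 1993.

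\bibitem{GG81}
O.~Gabber and Z.~Galil.
Explicit constructions of linear-sized superconcentrators.
{\em J. Comput. Syst. Sci.}, 22(3):407--420, 1981.

\bibitem{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
{\em Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{Mina93}
S.~Minato.
Zero-suppressed BDDs for set manipulation in combinatorial problems.
In {\em Proc. DAC}, pages 272--277, 1993.

\bibitem{Mori16}
H.~Morizumi.
Zero-suppressed computation: A new computation inspired by ZDDs.
arXiv:1602.08034, 2016.

\bibitem{Nec66}
E.~I. Ne\v{c}iporuk.
A Boolean function.
{\em Soviet Math. Doklady}, 7:999--1000, 1966.

\bibitem{RT12}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In {\em Proc. SODA}, 2012.

\bibitem{SVBA19}
A.~Shih, G.~Van den Broeck, P.~Beame, and A.~Amarilli.
Smoothing structured decomposable circuits.
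In {\em Proc. NeurIPS}, 2019.

\bibitem{Tha98}
J.~S. Thathachar.
On separating the read-$k$-times branching program hierarchy.
In {\em Proc. STOC}, pages 653--662, 1998.

\bibitem{Weg00}
I.~Wegener.
{\em Branching Programs and Binary Decision Diagrams}.
SIAM, 2000.

\bibitem{YZ23}
H.~Yu and W.~Zhan.
Randomized vs. deterministic separation in time-space tradeoffs of multi-output
functions.
arXiv:2306.15817, 2023.

\end{thebibliography}

\end{document}
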